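# Rank Aggregation: Copeland's Ratio Lies Between 3 and 7/2, and Median Rank's Is 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting by Copeland score is known to approximate the rank aggregation problem within a factor of 4. Freund and Williamson showed that it can be off by a factor of 2. We improve both bounds. We construct inputs on which the ratio tends to 3 however ties are broken, and we prove an upper bound of $4-\lceil m/2\rceil/(m-1)<7/2$ for $m\ge2$ full input rankings. With arbitrary tie-breaking, the ratio is exactly 3 in three cases: for two rankings, when every pair is either unanimous or tied, and when the scores of the $n$ elements differ by at most $n/4$. The lower bound extends to the Markov chain algorithm MC4 with any fixed restart probability in $(0,1)$. We also show that sorting by median rank has ratio exactly 3 over all inputs of full rankings.

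## 1 Introduction

In the rank aggregation problem, we are given $m$ rankings of $n$ elements and seek a ranking whose total Kendall distance to them is as small as possible. The problem comes from voting theory, and Dwork, Kumar, Naor, and Sivakumar [4] brought it to the attention of computer scientists. It is NP-hard [4] and has a polynomial-time approximation scheme [8].

The simplest algorithms give each element a score and then sort. Borda's method uses the average position of the element, median rank uses its median position, and Copeland's method counts the elements that it beats by a majority. The algorithm MC4 of Dwork et al. uses the stationary distribution of a random walk on the majority tournament.

Coppersmith, Fleischer, and Rudra [2] proved that Borda's method is a 5-approximation. Fagin, Kumar, Mahdian, Sivakumar, and Vee [5] gave constant guarantees for Borda, median rank and Copeland. Their factor for Copeland, as reported in [6], is 4. Phung and Hamel [9] recently extended this factor to inputs with pairwise constraints. The argument that gives 4 for Copeland also gives 4 for median rank, and we know of no smaller bound for either.

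On the negative side, Freund and Williamson [6] proved that MC4 has no sublinear guarantee. They also gave a three-element example on which Copeland, and MC4 with restarts, lose a factor of 2. That example applies to every algorithm that sees only the majority tournament. It leaves open whether anything further is lost by reducing the tournament to its scores.

In this paper, we show that more is lost: Copeland's ratio is at least 3. Our example can be built with no tied majorities, and it does not depend on how equal scores are ordered. We then lower the upper bound from 4 to $7/2$. The tool is an inequality for three rankings that contains the Diaconis–Graham inequality [3] as a special case.

We do not close the gap between 3 and $7/2$ in general. We do show that 3 is the exact ratio for two rankings, for inputs in which every pair is unanimous or tied, and for inputs whose scores differ by at most $n/4$. For median rank, we show that the ratio over all inputs is exactly 3.

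Section 2 fixes notation, and Section 3 gives the basic example and the three-ranking inequality. Sections 4 and 5 prove the lower and upper bounds for Copeland, and Section 6 treats the two special classes of inputs. Section 7 deals with median rank and Section 8 with MC4. We conclude in Section 9.

## 2 Setting and Notation

We follow the notation of [6]. A ranking $\pi$ assigns the $n$ elements distinct positions in $[n]=\{0,\dots,n-1\}$, with position 0 at the top. The Kendall distance $K(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently. On input $\pi_1,\dots,\pi_m$, the cost of $\sigma$ is
$$c_R(\sigma)=\sum_{i=1}^m K(\sigma,\pi_i),$$
and $OPT$ is the minimum cost.

We write $u\succ v$ if a majority ranks $u$ above $v$. A pair is *tied* if it splits the input evenly, and such a pair is oriented arbitrarily. This defines the majority tournament $T$, whose arcs we write as $u\succ v$. Let $P_u=\{v:u\succ v\}$. The Copeland score of $u$ is $p_u=|P_u|$, and a *Copeland ranking* lists the elements by nonincreasing score. The ratio of an algorithm is the supremum of $c_R(\sigma)/OPT$ over all inputs and all ways of breaking ties.

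For an arc $e$ of $T$, let $d_e\le\lfloor m/2\rfloor$ be the number of input rankings that disagree with $e$. Let $K(T,\pi)$ be the number of arcs with which $\pi$ disagrees. Every ranking pays at least $d_e$ for the pair $e$, so
$$L:=\sum_e d_e=\sum_{i=1}^m K(T,\pi_i)\le OPT.$$
All our upper bounds are proved against $L$.

## 3 Preliminaries

We begin with two rankings that underlie all our examples. Let $k=\ell^2$, and take three lists
$$A=(a_0,\dots,a_{k-1}),\qquad B=(b_0,\dots,b_{k-1}),\qquad C=(c_0,\dots,c_{\ell-1}).$$
Concatenate them to form
$$\alpha=(A,C,B),\qquad \beta=(B,C,A).$$
We say that $\sigma$ *reverses the blocks* if it ranks $a_j$ above $a_i$ and $b_j$ above $b_i$ whenever $\lfloor j/\ell\rfloor>\lfloor i/\ell\rfloor$.

**Lemma 1.** *We have $K(\alpha,\beta)=k^2+2k\ell$. If $\sigma$ reverses the blocks, then $K(\sigma,\alpha)+K(\sigma,\beta)\ge 3k^2$.*

*Proof.* The two rankings disagree exactly on the $k^2+2k\ell$ pairs from different lists. Each such pair contributes 1 to $K(\sigma,\alpha)+K(\sigma,\beta)$. Inside $A$ and $B$ together, $\sigma$ inverts at least $2\binom{\ell}{2}\ell^2=k^2-k\ell$ pairs, and each of these contributes 2. ∎

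For the upper bound, we need to count intersections among intervals.

**Lemma 2.** *Give each element $v$ two integer markers $x_v\le y_v$ and an integer center $s_v$. Suppose that no integer carries more than two markers. Let $I_v$ be the smallest closed interval containing $x_v$, $y_v$ and $s_v$. Then the number of pairs $\{u,v\}$ with $I_u\cap I_v\ne\emptyset$ is at most*
$$\sum_v\big(|s_v-x_v|+|s_v-y_v|\big).\tag{1}$$

*Proof.* We use induction on $E=\sum_v\operatorname{dist}(s_v,[x_v,y_v])$.

If $E=0$, then $I_v=[x_v,y_v]$ and (1) equals $\sum_v(y_v-x_v)$. The interval $I_v$ contains at most $2(y_v-x_v+1)$ markers, so at most $2(y_v-x_v)$ markers of other elements. Whenever two intervals meet, the larger left marker and the smaller right marker lie in both. Each intersecting pair therefore gives at least two incidences between an interval and a marker of another element, and the bound follows.

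If $E>0$, we may assume by symmetry that $s_u=t>y_u$ for some $u$.

Suppose first that some $v$ has $s_v=t<x_v$. Give $u$ the markers $x_u,x_v$, and give $v$ the markers $y_u,y_v$. Since the two centers coincide, (1) is unchanged. Both intervals grow, so no intersection is lost. Both centers now lie between their markers, so $E$ decreases and the induction hypothesis applies.

If there is no such $v$, replace $s_u$ by $t-1$. This decreases $E$ by 1 and (1) by 2. An interval that no longer meets $I_u$ has left endpoint $t$, and by our assumption that endpoint is one of its markers. Thus at most two intersections are lost, and the induction hypothesis again gives the claim. ∎

**Corollary 3.** *Let $s$ be an integer vector, and let $\sigma$ list the elements by nondecreasing $s_v$. For any rankings $\pi$ and $\pi'$,*
$$K(\sigma,\pi)+K(\sigma,\pi')+K(\pi,\pi')\le 2\|s-\pi\|_1+2\|s-\pi'\|_1 .$$

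*Proof.* Apply Lemma 2 with markers $\pi(v)$ and $\pi'(v)$. If $I_u$ and $I_v$ are disjoint, all three rankings order $u$ and $v$ in the same way. Any other pair contributes at most 2 to the left-hand side. ∎

Taking $s=\sigma=\pi'$ gives the inequality $K(\sigma,\pi)\le\|\sigma-\pi\|_1$ of Diaconis and Graham [3]. Taking $\pi=\pi'$ gives $K(\sigma,\pi)\le2\|s-\pi\|_1$, the estimate used in [2] and [9]. Our improvement comes from the additional term $K(\pi,\pi')$.

## 4 A Lower Bound for Copeland Score

In this section, we orient the pairs on which $\alpha$ and $\beta$ disagree so that the scores force a reversal of the blocks. The pairs between $A$ and $B$ will make the scores within each of these lists equal. The short list $C$ will then tilt the scores the wrong way.

Start with the ranking
$$(b_{k-1},a_{k-1},b_{k-2},a_{k-2},\dots,b_0,a_0),$$
and insert $c_r$ immediately after $a_{r\ell}$ for each $r\in[\ell]$. Call the result $\rho$.

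For $t\ge1$, consider $t$ copies of $\alpha$, $t$ copies of $\beta$ and one copy of $\rho$, so that $m=2t+1$. The majority follows the list order within each list, and it follows $\rho$ between lists. Hence $a_i$ beats $k-1-i$ elements of $A$, $i$ elements of $B$, and $\lfloor i/\ell\rfloor+1$ elements of $C$. Similarly, $b_i$ beats $k-1-i$ elements of $B$, $i+1$ of $A$, and $\lfloor i/\ell\rfloor+1$ of $C$. We obtain
$$p_{a_i}=k+\lfloor i/\ell\rfloor,\qquad p_{b_i}=k+1+\lfloor i/\ell\rfloor .$$
Every Copeland ranking $\sigma$ therefore reverses the blocks, and Lemma 1 gives $c_R(\sigma)\ge3tk^2$.

On the other hand, $\alpha$ and $\rho$ disagree on $k(k-1)$ pairs inside $A$ and $B$, on $k(k+1)/2$ pairs between $A$ and $B$, and on $O(k\ell)$ pairs involving $C$. For fixed $t$ and $\ell\to\infty$,
$$OPT\le c_R(\alpha)=tK(\alpha,\beta)+K(\alpha,\rho)=\big(t+\tfrac32+o(1)\big)k^2 .$$
The resulting lower bound on the ratio tends to $3t/(t+\frac32)=3-\frac{9}{m+2}$.

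For even $m=2t$, we omit $\rho$ from the input and use it to orient the tied pairs. The tournament is the same, and now $OPT\le t(k^2+2k\ell)$. We have proved the following.

**Theorem 4.** *Let $\epsilon>0$. For every odd $m\ge3$, there is an input of $m$ rankings on which every Copeland ranking costs at least $(3-\frac{9}{m+2}-\epsilon)OPT$. For every even $m$, there are an input of $m$ rankings and an orientation of its tied pairs for which every Copeland ranking costs at least $(3-\epsilon)OPT$.*

Letting $m$ grow through odd values shows that no tie-breaking rule gives Copeland a guarantee below 3.

## 5 An Upper Bound for Copeland Score

The proof of the factor 4 compares the scores with one input ranking at a time. We compare them with two at a time. We then sum the distances between pairs of input rankings, as in the analysis of the algorithm that returns a random input ranking [1].

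**Theorem 5.** *For any $m\ge2$ input rankings, every Copeland ranking $\sigma$ satisfies*
$$c_R(\sigma)\le\Big(4-\frac{\lceil m/2\rceil}{m-1}\Big)L\le\frac72\,OPT .$$

*Proof.* Let $s_v=n-1-p_v$ be the number of elements that beat $v$, so that $\sigma$ sorts $s$ in nondecreasing order. The position $\pi_i(v)$ counts the elements above $v$ in $\pi_i$. Hence $|s_v-\pi_i(v)|$ is at most the number of arcs at $v$ with which $\pi_i$ disagrees, and $\|s-\pi_i\|_1\le2K(T,\pi_i)$. Corollary 3 gives
$$K(\sigma,\pi_i)+K(\sigma,\pi_j)+K(\pi_i,\pi_j)\le4K(T,\pi_i)+4K(T,\pi_j).$$
We sum this over all $i<j$. Exactly $d_e(m-d_e)$ pairs of input rankings disagree with each other on $e$, so
$$(m-1)c_R(\sigma)+\sum_e d_e(m-d_e)\le4(m-1)L .$$
Since $m-d_e\ge\lceil m/2\rceil$, the sum over $e$ is at least $\lceil m/2\rceil L$. ∎

For $m=2,3,4,5$, the factors are $3$, $3$, $\frac{10}{3}$ and $\frac{13}{4}$. Together with Theorem 4, this settles the case of two rankings.

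**Corollary 6.** *On inputs of two rankings, sorting by Copeland score with arbitrary tie-breaking has ratio exactly 3.*

## 6 Two Classes on Which the Ratio Is 3

Consider the input $\alpha,\beta$ with $C$ deleted and tied pairs oriented by $\rho$. All scores in $A$ equal $k-1$, and all scores in $B$ equal $k$. The reverse of $\alpha$ is then a Copeland ranking of cost $3k^2-2k$, while $OPT\le k^2$.

This input has two features: every pair is unanimous or tied, and the scores are nearly equal. We now show that either feature alone limits the ratio to 3. By this example, both theorems below are tight.

**Theorem 7.** *If every pair is either unanimous or tied, then every Copeland ranking costs at most $3L$.*

*Proof.* Write $u<v$ if all input rankings place $u$ above $v$. This is a partial order contained in $\succ$. Let $N$ be the set of tied pairs, and let
$$Z=\{(u,v):u<v,\ p_u\le p_v\}.$$
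The relation $Z$ is transitive. We have $L=m|N|/2$, and a Copeland ranking costs at most $L+m|Z|$. It therefore suffices to prove $|Z|\le|N|$.

Call $\pi_1(v)-\pi_1(u)$ the length of $(u,v)$. Go through $Z$ in order of nonincreasing length, selecting a pair whenever both its elements are still unmatched. Then:

$(*)$ Every pair of $Z$ shares an element with a selected pair that is at least as long.

For each selected pair $(a,a')$, set $g(a)=1$ and $g(a')=-1$. Set $g=0$ on unmatched elements. Since $\sum_v g(v)=0$ and $p_a\le p_{a'}$ for each selected pair,
$$\sum_{u\succ v}\big(g(v)-g(u)\big)=\sum_v g(v)(n-1-2p_v)\ge0 .$$
Give each arc $u\succ v$ a *charge* of $1$ if it is in $Z$, $-1$ if it is tied, and $0$ otherwise. Give it also a *correction* of $g(v)-g(u)$. The charges sum to $|Z|-|N|$, and the corrections have a nonnegative sum. It remains to show that charges and corrections together sum to at most 0. We do so on groups of arcs that partition $T$.

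A selected pair has total $1-2<0$. An arc between unmatched elements has correction 0 and is not in $Z$, by $(*)$.

Next take the two arcs between a selected pair $(a,a')$ and an unmatched element $z$.

- If $a\succ z\succ a'$, the corrections sum to $-2$, which suffices.
- If $a'\succ z\succ a$, the corrections sum to 2. Both arcs are tied, since $a'<z$ would imply $a<z$, and $z<a$ would imply $z<a'$.
- If $a$ and $a'$ both beat $z$, the corrections cancel. We are done if $\{a',z\}$ is tied. Otherwise $a<a'<z$, so $(a,z)\notin Z$ by $(*)$, and $(a',z)\notin Z$ by transitivity. The case in which $z$ beats both is symmetric.

Finally take the four arcs between selected pairs $(a,a')$ and $(b,b')$.

- If $a\succ b'$ and $b\succ a'$, the corrections sum to $-4$, which suffices.
- If $b'\succ a$ and $a'\succ b$, the corrections sum to 4. All four arcs are tied, since a unanimous one would imply $a<b'$ or $b<a'$.
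- Otherwise, we may assume that $a\succ b'$ and $a'\succ b$, and the corrections cancel. No unanimous arc goes from $\{b,b'\}$ to $\{a,a'\}$, since it would imply $b<a'$. If none of the four arcs is in $Z$, we are done. If one is, then $(a,b')\in Z$ by transitivity. We cannot then have both $a<b$ and $a'<b'$, since $(a,b')$ would be longer than both selected pairs, contrary to $(*)$. So one of $\{a,b\}$ and $\{a',b'\}$ is tied. The pair $\{a',b\}$ is tied as well, because $a'<b$ would imply both relations. With two of the four arcs tied, the charges sum to at most 0. ∎

The next proof sums the lengths of arcs, an idea used by Huang, Ma, Shapira, Sudakov, and Yuster [7] for feedback arc sets in Eulerian digraphs.

**Theorem 8.** *If all Copeland scores differ by at most $n/4$, then every Copeland ranking $\sigma$ costs at most $3L$.*

*Proof.* For an arc $e=(u\succ v)$, let $\Delta_e=p_u-p_v$. For a ranking $\pi$, let $M_e(\pi)$ be $1$ if $\pi$ agrees with $e$ and $-1$ otherwise. Define the cyclic length of $e$ to be $(\pi(v)-\pi(u))\bmod n$.

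The arcs leaving $u$ have distinct positive cyclic lengths, and the mean score is $(n-1)/2$. Summing the cyclic lengths and using convexity gives
$$nK(T,\pi)+\sum_{u\succ v}\big(\pi(v)-\pi(u)\big)\ \ge\ \sum_u\frac{p_u(p_u+1)}2\ \ge\ \frac{n(n^2-1)}8\ \ge\ \frac n4\binom n2 .$$
Collecting terms by element, and using $\sum_v\pi(v)=\sum_v p_v$, we find
$$\sum_{u\succ v}\big(\pi(v)-\pi(u)\big)=\sum_v\pi(v)(n-1-2p_v)=\sum_v p_v\big(n-1-2\pi(v)\big)=\sum_e M_e(\pi)\Delta_e .$$
Let $M_e=\sum_iM_e(\pi_i)=m-2d_e\ge0$. Summing over the input rankings and multiplying by $4/n$ yields
$$4L+\frac4n\sum_eM_e\Delta_e\ \ge\ m\binom n2=2L+\sum_eM_e .$$
That is, $\sum_eM_e(1-4\Delta_e/n)\le2L$.

By assumption, every term of this sum is nonnegative. An arc inverted by $\sigma$ has $\Delta_e\le0$, so its term is at least $M_e$. Hence
$$c_R(\sigma)=L+\sum_{e\text{ inverted by }\sigma}M_e\le3L .\qquad∎$$

## 7 Sorting by Median Rank

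A *median* of $v$ is any number $h_v$ such that at most half of the positions $\pi_i(v)$ are smaller than $h_v$ and at most half are larger. A *median ranking* lists the elements by nondecreasing $h_v$, for some choice of medians.

The rankings $\alpha$ and $\beta$ also give a bad input for this algorithm. In both, $C$ occupies positions $k,\dots,k+\ell-1$. For $v\in\{a_i,b_i\}$, let
$$q_v=k+\ell-1-\lfloor i/\ell\rfloor .$$
For each of the $2k$ elements $v$ of $A$ and $B$, put two rankings into the input. They are obtained from $\alpha$ and from $\beta$ by swapping $v$ with the element in position $q_v$.

Each such $v$ has a position smaller than $k$ in $2k-1$ rankings, a position at least $k+\ell$ in $2k-1$ rankings, and position $q_v$ in the remaining two. Its unique median is $q_v$, so every median ranking $\sigma$ reverses the blocks. A swap changes a Kendall distance by less than $2n$, where $n=2k+\ell$. By Lemma 1,
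$$\frac{c_R(\sigma)}{OPT}\ge\frac{c_R(\sigma)}{c_R(\alpha)}\ge\frac{2k\cdot3k^2-8kn}{2k(k^2+2k\ell)+8kn}\longrightarrow3\qquad(\ell\to\infty).\tag{2}$$
Here we can prove the matching upper bound for all inputs.

**Lemma 9.** *On every input, every median ranking $\sigma$ costs at most $3L$.*

*Proof.* Let $\pi$ be a uniformly random input ranking. Rounding the medians down keeps them medians and keeps them nondecreasing along $\sigma$, so we may take them to be integers. For each $v$, choose $\theta_v\in[0,1]$ with
$$\Pr[\pi(v)<h_v]+\theta_v\Pr[\pi(v)=h_v]=\tfrac12 .$$

We define a random threshold $t(j)$ for each position $j$. Let $z$ be the element in position $j$ of $\pi$. If $h_z=j$, set $t(j)=j+1$ with probability $\theta_z$. In all other cases, set $t(j)=j$. Let $t_v=t(h_v)$. These thresholds are nondecreasing along $\sigma$.

Set $\xi_v=1$ if $\pi(v)<t_v$, and $\xi_v=-1$ otherwise. By construction, $\mathbb E\xi_v=0$. For $u$ above $v$ in $\sigma$, define
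$$Y_{uv}=\xi_u\,\mathbf 1\{\pi(v)<t_u\}-\xi_v\,\mathbf 1\{\pi(u)\ge t_v\}.$$
Exactly $t_u$ elements have a position smaller than $t_u$. Collecting the coefficient of each $\xi_u$ therefore gives
$$\sum_{\sigma(u)<\sigma(v)}Y_{uv}=\sum_u\xi_u\big(t_u-\mathbf 1\{\xi_u=1\}-\sigma(u)\big).$$
Since $t_u-h_u\in\{0,1\}$, we have $\mathbb E[\xi_ut_u]=\mathbb E[\xi_u(t_u-h_u)]\le\frac12$. Also $\mathbb E[\xi_u\mathbf 1\{\xi_u=1\}]=\frac12$. Hence
$$\sum_{\sigma(u)<\sigma(v)}\mathbb E\,Y_{uv}\le0.\tag{3}$$

Now fix $u$ above $v$ in $\sigma$. The following table lists the values of $(Y_{uv},\,\xi_u-\xi_v)$.

| | $\pi(v)<t_u$ | $t_u\le\pi(v)<t_v$ | $t_v\le\pi(v)$ |
|---|---|---|---|
| $\pi(u)<t_u$ | $(1,0)$ | $(0,0)$ | $(0,2)$ |
| $t_u\le\pi(u)<t_v$ | $(-1,-2)$ | $(0,-2)$ | $(0,0)$ |
| $t_v\le\pi(u)$ | $(-2,-2)$ | $(-1,-2)$ | $(1,0)$ |

Let $X=\mathbf 1\{\pi(v)<\pi(u)\}$. Then $X=1$ below the diagonal of the table and $X=0$ above it. In all nine cases,
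$$Y_{uv}\ge-2X\qquad\text{and}\qquad Y_{uv}\ge4X-3+\tfrac32(\xi_u-\xi_v).$$
Writing $w=\mathbb EX$ and taking expectations, we get
$$\mathbb E\,Y_{uv}\ge\max\{-2w,\,4w-3\}=w-3\min\{w,1-w\}.$$
Summed over all pairs, the right-hand side equals $(c_R(\sigma)-3L)/m$. The lemma follows from (3). ∎

Combining (2) with Lemma 9 gives the exact ratio.

**Theorem 10.** *Sorting by median rank has approximation ratio exactly 3, under every rule for choosing medians and breaking ties.*

## 8 MC4 with Restarts

For $\delta\in(0,1)$, the algorithm MC4$_\delta$ uses the chain that moves from $u$ to $v\ne u$ with probability $1/n$ if $v\succ u$, and with probability $\delta/n$ otherwise. It sorts by nonincreasing stationary probability $x_v$. With $\eta=1-\delta$, the balance equations are, as in [6],
$$x_v\big(n-\eta(p_v+1)\big)=\delta+\eta\sum_{u\in P_v}x_u .\tag{4}$$

Freund and Williamson [6] show that the output is a Copeland ranking when $\delta>1-\frac1{2n+1}$. Theorem 5 thus gives a guarantee of $7/2$ in that range. Our lower bound holds for every fixed $\delta$.

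**Theorem 11.** *For every fixed $\delta\in(0,1)$ and every tie-breaking rule, the ratio of MC4$_\delta$ is at least 3.*

*Proof.* Take an input from Theorem 4 with $m$ odd, and let $n_0$ be its number of elements. Put $n-n_0$ new elements at the top of every ranking, always in the same order. This changes neither $OPT$ nor the sets $P_v$ of the original elements.

For an original element $v$, let $y_v=nx_v/\delta$. Equation (4) becomes
$$y_v=1+\frac{\eta}{n}\Big((p_v+1)y_v+\sum_{u\in P_v}y_u\Big).$$
Taking the largest $y_v$ shows that all these values are at most 2 once $n\ge4n_0$. Thus $y_v=1+O(1/n)$ as $n\to\infty$ with $n_0$ fixed. Substituting this back gives
$$y_v=1+\frac{\eta(2p_v+1)}{n}+O(n^{-2}).$$
For large $n$, the output therefore induces a Copeland ranking on the original elements. The bound of Theorem 4 applies to it, and we let $m\to\infty$. ∎

## 9 Conclusion

We have shown that the guarantee for sorting by Copeland score can be lowered to $7/2$ but not below 3, and that the guarantee for median rank is exactly 3. We expect that 3 is also the exact ratio for Copeland, but we have not proved this. By Theorems 5, 7 and 8, a worse input would need at least four rankings, a pair that is neither unanimous nor tied, and two scores more than $n/4$ apart. It would also be interesting to determine Copeland's ratio for small odd $m$, where our two bounds are furthest apart.
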